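# TWO LIMITS OF THE HYBRID VISCOSITY METHOD: OPIAL AND TYPICAL NORMS ON SPACES CONTAINING $c_0$, AND SUMMABLE ANCHORS IN SPACES CONTAINING $\ell_1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** L. C. Ceng and H. K. Xu [Taiwanese J. Math. 11 (2007) 661-682] studied a hybrid viscosity method with perturbed mapping in two classes of reflexive spaces. They showed that a nonexpansive self-mapping of the space has a fixed point whenever the implicit curve of the method is bounded. We prove that this criterion fails for a residual set of equivalent norms on every separable space containing $c_0$. It also fails on a subspace of every space that contains $c_0$ and either has Opial's property or is uniformly rotund in every direction. No such space has the fixed point property. For the explicit method we prove that, in every space containing $\ell_1$ and whatever its norm, summable anchor and perturbation weights do not suffice. For any bounded nonsummable resolvent parameters there is then an $m$-accretive operator with a zero whose iterates have no weakly Cauchy subsequence.

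*2020 Mathematics Subject Classification*: 47H09, 47H10, 47J25, 46B03.

*Key words and phrases*: Hybrid viscosity method, Nonexpansive mapping, $m$-Accretive operator, Opial's property, Renorming.

## 1. INTRODUCTION

Let $X$ be a real Banach space. The phrase "$X$ contains $c_0$" (or $\ell_1$) always refers to an isomorphic copy. The space has the fixed point property (FPP) if every nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed point. For an $m$-accretive operator $A$ we write $J_r=(I+rA)^{-1}$ and $\mathrm N(A)=A^{-1}(0)$.

Throughout, $u\in X$, $f:X\to X$ is an $\alpha$-contraction, and $F:X\to X$ is such that $I-F$ is nonexpansive. By [3, Proposition 2.1], this covers the perturbed mappings of Ceng and Xu. They considered the curve
$$x_t=t(u+f(x_t))+(1-t)[Tx_t-\theta_tF(Tx_t)],\quad 0<t<1,\tag{1.1}$$
where $T:X\to X$ is nonexpansive, $\theta_t\in[0,1)$ and $\theta_t/t\to0$ as $t\to0^+$. They also considered the algorithm
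$$x_{n+1}=\alpha_n(u+f(x_n))+(1-\alpha_n)[J_{r_n}x_n-\lambda_nF(J_{r_n}x_n)].\tag{1.2}$$
Theorems 3.1 and 3.2 of [3] include the criterion
$$\limsup_{t\to0^+}\|x_t\|<\infty\ \Longrightarrow\ \mathrm{Fix}(T)\ne\emptyset\tag{1.3}$$
for uniformly smooth spaces and for reflexive spaces with a weakly continuous duality map. In the second case the proof needs the duality map only for Opial's property. Theorem 4.1 of [3] treats (1.2) under conditions that include $\sum\alpha_n=\infty$.

Later work suggests that these results might extend much further. A recent preprint [17] proves the FPP for all reflexive spaces, and the FPP implies (1.3). Lin [15] renormed $\ell_1$ to have the FPP, and the same has now been done for $c_0$ [22].

In the other direction, asymptotically isometric copies of $c_0$ or $\ell_1$ destroy the FPP [7]. Álvaro, Cembranos and Mendoza [1] treated a wider class of norms on $c_0$. However, renorming can remove asymptotically isometric copies [6]. The classical examples of divergent iterations without an anchor [2, 10, 12] likewise use a particular norm.

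In this paper we give two constructions that need only an isomorphic copy.

Theorem 3.1 shows that the FPP fails in every space that contains $c_0$ and either has Opial's property or is uniformly rotund in every direction. These are the two classical properties that any separable space acquires after renorming [8, 21], and each yields fixed points on weakly compact convex sets. Each also excludes asymptotically isometric copies of $c_0$, so the method of [7] applies to none of these spaces.

We deduce that norms with the FPP are meagre on every space containing $c_0$. By contrast, Domínguez Benavides and Phothi [5] showed that the FPP for weakly compact convex sets is generic in a class that includes all separable spaces. We also show that reflexivity is the exact limit of (1.3) among weakly uniformly rotund renormings of Banach lattices.

Theorem 4.1 shows that no renorming of a space containing $\ell_1$ makes the condition $\sum\alpha_n=\infty$ dispensable, even if one asks only for a weakly convergent subsequence. For the usual norm of $\ell_1$, the shift already makes the proximal point algorithm diverge. Here the norm is arbitrary, and Lin's norm is included.

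## 2. PRELIMINARIES

The space $X$ has *Opial's property* if $\liminf\|z_k\|<\liminf\|z_k+x\|$ whenever $z_k\rightharpoonup0$ and $x\neq0$. It is *uniformly rotund in every direction* (URED) if $\|z_k\|$, $\|z_k+x/2\|$ and $\|z_k+x\|$ can have a common finite limit only when $x=0$.

Let $R(X)$ be the closed subspace of all $g\in X^*$ such that
$$\|a_k\|,\|b_k\|\le1,\quad \|a_k+b_k\|\to2\ \Longrightarrow\ g(a_k-b_k)\to0.$$
Then $X$ is *weakly uniformly rotund* (WUR) if $R(X)=X^*$. This implies URED. We say that $X$ has *property (R)* if
$$\|x\|=\sup\{g(x):g\in R(X),\ \|g\|\le1\},\quad x\in X.$$

The equivalent norms on $X$ form a Baire space under uniform convergence on bounded sets. A property is *typical* if it holds on a residual set of norms.

**Lemma 2.1.** *Let $\{\delta_k\}\subset(0,1)$ tend to zero.*

(i) *If $X$ contains $c_0$, there are $y_n\in X$ such that, for all $k$ and $(a_n)\in c_0$,*
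$$(1-\delta_k)\sup_{n\ge k}|a_n|\le\Big\|\sum_{n\ge k}a_ny_n\Big\|\le(1+\delta_k)\sup_{n\ge k}|a_n|.$$

(ii) *If $X$ contains $\ell_1$, there are $y_n\in X$ such that, for all $k$ and $(a_n)\in\ell_1$,*
$$(1-\delta_k)\sum_{n\ge k}|a_n|\le\Big\|\sum_{n\ge k}a_ny_n\Big\|\le\sum_{n\ge k}|a_n|.$$

**Lemma 2.2.** (i) *A reflexive URED space has the FPP.*

(ii) *A WUR space is Asplund. In particular, it does not contain $\ell_1$ and its dual ball is weak\* sequentially compact.*

(iii) *A nonreflexive Banach lattice contains $c_0$ or $\ell_1$.*

Lemma 2.1 is James's distortion theorem in the form given in [7]. For Lemma 2.2, see [11] for (i), [13] and [4, Chapter XIII] for (ii), and [16, Theorem 1.c.5] for (iii). The next proof follows the idea of Fabian, Zajíček and Zizler [9].

**Proposition 2.1.** (i) *For each $g\in X^*$, it is typical that $g\in R(X)$.*

(ii) *If $X$ is separable, property (R) is typical.*

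*Proof.* (i) Let $O_m$ consist of the norms $p$ for which, for some $\eta>0$, the conditions $p(a),p(b)\le1$ and $p(a+b)\ge2-\eta$ imply $|g(a-b)|\le1/m$. Given a norm $p_0$ and $\varepsilon>0$, put $q=(p_0^2+\varepsilon g^2)^{1/2}$. Then
$$\varepsilon g(a-b)^2\le2q(a)^2+2q(b)^2-q(a+b)^2.$$
If $q/(1+\eta)\le p\le(1+\eta)q$ and $a,b$ are as above, the right side is at most
$$4(1+\eta)^2-(2-\eta)^2(1+\eta)^{-2}.$$
This is below $\varepsilon/m^2$ for small $\eta$. So $q$ is an interior point of $O_m$, and $O_m$ has dense interior. Every norm in $\bigcap_mO_m$ has the required property.

(ii) Fix $x\ne0$ and $m\ge1$. Let $M$ be the set of norms $p$ for which no $g\in R(X,p)$ satisfies
$$|g|\le p,\qquad g(x)>(1-1/m)p(x).$$
Given $p_0$, let $g$ be $1-1/(2m)$ times a $p_0$-norming functional of $x$. It satisfies both inequalities for all $p$ near $p_0$. By (i), $M$ is locally meagre, hence meagre by the Banach category theorem [18, Theorem 16.1]. Now take the union over all $m$ and all $x$ in a countable dense subset of $X\setminus\{0\}$. ∎

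## 3. NONEXPANSIVE MAPPINGS WITHOUT FIXED POINTS

Our mapping imitates $(a_1,a_2,\dots)\mapsto(1,a_1,a_2,\dots)$ on $c_0$. The distortion of the copy of $c_0$ is absorbed by slightly discounting distances wherever an early coordinate of the image can vary. Condition (c) below ensures that a detour to obtain a discount costs at least as much as it saves.

Put $\varepsilon_j=2^{-j}$ for $j\ge0$.

**Lemma 3.1.** *Let $E$ be a Banach space. Let $\{\beta_j\}_{j\ge0}$ be nonincreasing with $0<\beta_j\le\varepsilon_j$. Let $w_n\in E$ and $g_n\in E^*$ ($n\ge1$) satisfy $\|g_n\|\le1$ and $g_n\to0$ weak\*. Assume that*

(a) $\|\sum_{n>j}a_nw_n\|\le(1+\beta_j)\sup_n|a_n|$ *for $j\ge0$ and $(a_n)\in c_0$;*

(b) $g_j(w_j)-\sum_{n\ne j}|g_j(w_n)|\ge1-\varepsilon_j$ *for $j\ge1$;*

(c) *if $1\le i\le j<n$, $v\in E$, $\|v\|\le2$ and $g_i(v)\ge\varepsilon_j/4$, then $g_n(v)\le\|v\|-\beta_j$.*

*Then there is a nonexpansive $T:E\to E$ with $\sup_x\|Tx\|\le2$ such that no sequence with $x_k-Tx_k\to0$ converges weakly.*

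*Proof.* For $n\ge1$ set
$$C_n=\{x\in E:g_i(x)\ge1-\varepsilon_i\text{ for }1\le i\le n\},\qquad U_n=\{x\in E:\mathrm{dist}(x,C_n)>\varepsilon_n\}.$$
By (b), for every $(a_m)\in c_0$ with $0\le a_m\le1$,
$$a_1=\dots=a_n=1\ \Longrightarrow\ \sum_m a_mw_m\in C_n.\tag{3.1}$$
Since $g_n\to0$ weak\*, we have $\bigcap_nC_n=\emptyset$, and the open sets $U_n$ cover $E$.

Moreover,
$$y\in U_j,\ z\in C_j\ \Longrightarrow\ g_i(z-y)\ge\varepsilon_j/4\ \text{ for some }i\le j.\tag{3.2}$$
Indeed, otherwise $g_i(y)>1-\varepsilon_i-\varepsilon_j/4$ for all $i\le j$. The vector $w=w_1+\dots+w_j$ has $\|w\|\le2$ and $g_i(w)\ge1/2$ for $i\le j$. Hence $y+\varepsilon_jw/2\in C_j$, contrary to $y\in U_j$.

Put $U_\infty=E$ and $\beta_\infty=0$. A *chain* is a finite sequence $y_0,\dots,y_m$ ($m\ge1$) with labels $j_1,\dots,j_m\in\{1,2,\dots,\infty\}$ such that $y_{l-1},y_l\in U_{j_l}$. Its *cost* is
$$\sum_{l=1}^m\frac{\|y_l-y_{l-1}\|}{1+\beta_{j_l}}.$$
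Let $d_n(x)$ be the infimum of the costs of chains from $x$ to a point of $C_n$. Then
$$d_n(x)\le\mathrm{dist}(x,C_n),\qquad |d_n(y)-d_n(y')|\le\frac{\|y-y'\|}{1+\beta_j}\quad(y,y'\in U_j).\tag{3.3}$$

We claim that
$$d_n(x)\ge1-s-\beta_n,\quad\text{where } s=\varepsilon_n+|g_n(x)|.\tag{3.4}$$
It suffices to consider a chain from $x$ to $z\in C_n$ of cost $\kappa<1$. Let $j$ be its least label and $\ell$ its length in the norm. Then
$$\ell\le(1+\beta_j)\kappa\le\kappa+\beta_j<2,\qquad g_n(z-x)\ge1-s.$$
If $j\ge n$, this gives $\kappa\ge\ell-\beta_n\ge1-s-\beta_n$. If $j<n$, the chain has a vertex $y\in U_j$. By (3.2), condition (c) applies to $v=z-y$, so
$$\ell\ge\|y-x\|+\|z-y\|\ge g_n(y-x)+g_n(z-y)+\beta_j\ge1-s+\beta_j.$$
Thus $\kappa\ge1-s$, and (3.4) follows.

Now define
$$G_n(x)=\min\{1,\max\{0,1+2\varepsilon_n-d_n(x)\}\},\qquad Tx=w_1+\sum_{n\ge1}G_n(x)w_{n+1}.$$
By (3.4), $G_n(x)\to0$. So the series converges, and $\|Tx\|\le2$ by (a). By (3.3),
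$$\mathrm{dist}(x,C_n)\le2\varepsilon_n\ \Longrightarrow\ G_n(x)=1.\tag{3.5}$$

We next show that $T$ is nonexpansive. Given $x$, let $j$ be the least index with $x\in U_j$. Then $\mathrm{dist}(x,C_n)\le\varepsilon_n$ for $n<j$. By (3.5), there is an open ball about $x$, contained in $U_j$, on which $G_n=1$ for all $n<j$. For $y,y'$ in this ball, (a) and (3.3) give
$$\|Ty-Ty'\|\le(1+\beta_j)\sup_{n\ge j}|G_n(y)-G_n(y')|\le\|y-y'\|.$$
Subdividing segments shows that $T$ is nonexpansive on all of $E$.

Finally, let $x_k-Tx_k\to0$. We show by induction that, for each $n$, $Tx_k\in C_n$ and $G_n(x_k)=1$ for all large $k$. If this holds for the indices below $n$, then $Tx_k\in C_n$ eventually, by (3.1). Hence $\mathrm{dist}(x_k,C_n)\to0$, and (3.5) completes the step. A weak limit of $\{x_k\}$ would therefore lie in $\bigcap_nC_n$, which is empty. ∎

We can now prove the main result of this section.

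**Theorem 3.1.** *Let $X$ contain $c_0$, and assume one of the following:*

(I) *$X$ has Opial's property or is URED;*

(II) *$X$ has property (R) and its dual ball is weak\* sequentially compact.*

*Then there are a closed subspace $E$ and a nonexpansive $T:E\to E$ with bounded range and no fixed point. In case (I), $E$ is isomorphic to $c_0$. In case (II), $E=X$.*

*In particular, $X$ fails the FPP. For every choice of $u,f,F$ on $E$, the curve (1.1) is bounded and converges weakly along no sequence $t_k\to0$.*

*Proof.* In case (I), first replace $X$ by a subspace isomorphic to $c_0$. The dual ball is then weak\* sequentially compact in both cases.

Take $\{y_n\}$ from Lemma 2.1(i) with $\delta_k=2^{-k}$. Choose functionals $h_n$ with $\|h_n\|\le1$ and $h_n(y_n)\to1$, taking $h_n\in R(X)$ in case (II). After passing to a subsequence, $\{h_n\}$ converges weak\*. Put
$$\bar w_n=y_{2n}-y_{2n+1},\qquad \bar g_n=\tfrac12(h_{2n}-h_{2n+1}).$$
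Since $\|y_{2n}\pm y_{2n+1}\|\to1$, both $h_{2n}(y_{2n+1})$ and $h_{2n+1}(y_{2n})$ tend to zero. Therefore
$$\|\bar g_n\|\le1,\qquad\bar g_n\to0\text{ weak*},\qquad\bar g_n(\bar w_n)\to1.$$
The sequence $\{\bar w_n\}$ also satisfies the inequalities of Lemma 2.1(i). In particular, for $g\in X^*$,
$$\sum_{n\ge k}|g(\bar w_n)|\le(1+\delta_k)\|g\|.\tag{3.6}$$
Let $Z_k$ be the closed span of $\{\bar w_n:n\ge k\}$. As the series in (3.6) converges, every bounded sequence $z_k\in Z_k$ is weakly null.

*Claim.* Let $H$ be spanned by finitely many $\bar w_n$, let $g$ be one of the $\bar g_n$, and let $\varepsilon>0$. Put $E_k=H+Z_k$ in case (I) and $E_k=X$ in case (II). Then, for some $k$ and hence for all larger $k$,
$$n\ge k,\ v\in E_k,\ \|v\|\le2,\ g(v)\ge\varepsilon\ \Longrightarrow\ \bar g_n(v)\le\|v\|-1/k.$$

Suppose not. Then there are $n_k\ge k$ and $v_k\in E_k$ with $\|v_k\|\le2$ and $g(v_k)\ge\varepsilon$ such that, along a subsequence,
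$$\|v_k\|\to L\ge\varepsilon,\qquad\bar g_{n_k}(v_k)\to L.$$

In case (II), consider the unit vectors $v_k/\|v_k\|$ and $\bar w_{n_k}/\|\bar w_{n_k}\|$. Applying $\bar g_{n_k}$ shows that the norm of their sum tends to 2. But $g$ is at least $\varepsilon/2$ on the first and tends to zero on the second. This contradicts $g\in R(X)$.

In case (I), write $v_k=x_k+z_k$ with $x_k\in H$ and $z_k\in Z_k$. For large $k$ the two terms have disjoint supports in the basis $\{\bar w_n\}$, so both are bounded. We may assume $x_k\to x$. Since $z_k\rightharpoonup0$, we have $g(x)\ge\varepsilon$, so $x\ne0$. Since $\bar g_{n_k}(x)\to0$,
$$\|z_k+x\|\to L,\qquad\liminf\|z_k+sx\|\ge L\quad(s\in\mathbb R).\tag{3.7}$$
Taking $s=0$ contradicts Opial's property.

If instead $X$ is URED, write $z_k=\sum_{n\ge k}a_n\bar w_n$ and choose $m=m(k)\ge k$ with $|a_m|$ maximal. By the upper estimate and (3.6),
$$\|z_k\|\le(1+\delta_k)|a_m|,\qquad|\bar g_m(z_k)|\ge\big(2\bar g_m(\bar w_m)-1-\delta_k\big)|a_m|.$$
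Hence $\limsup\|z_k\|\le\limsup|\bar g_m(z_k+x)|\le L$. By (3.7) and convexity, $\|z_k\|$, $\|z_k+x/2\|$ and $\|z_k+x\|$ all tend to $L$. This contradicts URED and proves the Claim.

We now select a subsequence. Put $\beta_0=1$ and $k_0=1$. At stage $j\ge1$, choose $n_j\ge k_{j-1}$ so large that $w_j=\bar w_{n_j}$ and $g_j=\bar g_{n_j}$ satisfy
$$g_j(w_j)-\sum_{i<j}|g_j(w_i)|\ge1-\varepsilon_j/2.$$
Take one $k$ satisfying the Claim for $H=\mathrm{span}\{w_1,\dots,w_j\}$, $\varepsilon=\varepsilon_j/4$ and each of $g_1,\dots,g_j$. Set $\beta_j=\min\{1/k,\beta_{j-1},\varepsilon_j\}$. Then choose $k_j>\max\{k,n_j\}$ with
$$\delta_{k_j}\le\beta_j,\qquad\sum_{n\ge k_j}|g_j(\bar w_n)|\le\varepsilon_j/2.$$

Let $E$ be the closed span of $\{w_n\}$ in case (I), and let $E=X$ in case (II). Conditions (a) and (b) of Lemma 3.1 hold by construction. Condition (c) holds because $E\subset E_k$ at every stage.

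The resulting $T$ has no fixed point and maps the closed ball of radius 2 in $E$ into itself. From (1.1),
$$(1-\alpha)\|x_t\|\le\|u\|+\|f(0)\|+2+\|F(0)\|.$$
So $\{x_t\}$ is bounded, and $x_t-Tx_t\to0$ as $t\to0^+$. Lemma 3.1 gives the last assertion. ∎

**Corollary 3.1.** *Let $X$ contain $c_0$. Then the equivalent norms with the FPP form a meagre set. If $X$ is also separable, then for the typical norm (1.3) fails for some nonexpansive $T:X\to X$.*

*Proof.* Let $Z\subset X$ be isomorphic to $c_0$. Choose countably many functionals on $X$ whose restrictions are dense in $Z^*$. By Proposition 2.1(i), the typical norm is WUR on $Z$, so Theorem 3.1 applies to $Z$. The second assertion follows from Proposition 2.1(ii) and case (II). ∎

**Corollary 3.2.** *Let $X$ be WUR and isomorphic to a Banach lattice. Fix $u,f,F$ and $\{\theta_t\}$. The following are equivalent:*

(i) *$X$ is reflexive;*

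(ii) *$X$ has the FPP;*

(iii) *(1.3) holds for every nonexpansive $T:X\to X$.*

*Proof.* Lemma 2.2(i) gives (i)⇒(ii).

If $t_k\to0$ and $\{x_{t_k}\}$ is bounded, then $x_{t_k}-Tx_{t_k}\to0$. For large $r$, the set $\{y:\limsup\|y-x_{t_k}\|\le r\}$ is nonempty, bounded, closed, convex and $T$-invariant. This gives (ii)⇒(iii).

If $X$ is not reflexive, Lemma 2.2(ii) and (iii) place it in case (II) of Theorem 3.1, so (iii) fails. ∎

**Remark 3.1.** By [22], some hypothesis on the norm is needed in Theorem 3.1.

Also, $c_0$ cannot be replaced by $\ell_1$ in case (II). Equip $\ell_1$ with $\|x\|^2=|x|_1^2+q(x)^2$, where $q(x)^2=\sum_n2^{-n}x(n)^2$. Finitely supported functionals lie in $R(X)$ and determine the norm, so (R) holds. If $\{x_k\}$ is bounded and $x_k-Tx_k\to0$, we may assume that $x_k\to z$ coordinatewise and $|x_k-z|_1\to d$. Then
$$\lim_k\|x_k-y\|^2=(d+|y-z|_1)^2+q(y-z)^2.$$
This function of $y$ does not increase under $T$ and has the unique minimizer $z$. So $Tz=z$, and (1.3) holds.

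## 4. DIVERGENCE FOR $m$-ACCRETIVE OPERATORS

Let $\{e_n\}_{n\ge1}$ be the unit vector basis of $\ell_1$. Consider the fan of triangles
$$Y=\bigcup_{n\ge1}\mathrm{conv}\{0,e_n,e_{n+1}\}.$$
The next lemma lets us define mappings on all of $X$ without any linear projection. It is of the kind known for two-dimensional $\ell_1$-complexes (compare Eppstein [20]). We give a direct proof based on McShane's extension formula.

**Lemma 4.1.** *Let $\emptyset\ne D\subset X$. Every nonexpansive $\Psi_0:D\to Y$ extends to a nonexpansive $\Psi:X\to\ell_1$.*

*Proof.* For $n\ge0$ put $c_n(a)=\sum_{m>n}a_m-\sum_{m\le n}a_m$, and define
$$v_n(x)=\inf_{y\in D}\{c_n(\Psi_0y)+\|x-y\|\},\qquad\rho(x)=\inf_{n\ge0}\max\{v_n(x),-v_{n+1}(x)\}.$$
Then $v_n\ge v_{n+1}$, so $\rho\ge0$. Put
$$b_n=\max\{-\rho,\min\{v_n,\rho\}\},\qquad\Psi(x)=\tfrac12\sum_{n\ge1}\big(b_{n-1}(x)-b_n(x)\big)e_n.$$
The functions $v_n$, $\rho$ and $b_n$ are 1-Lipschitz. If $y\in D$ and $a=\Psi_0y$, then $v_n(y)=c_n(a)$. Since $a\in Y$, we also have $\rho(y)=|a|_1$. Hence $\Psi y=a$.

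If $v_k(x)<\rho(x)$, then $v_{k+1}(x)\le-\rho(x)$. Thus, for each $N$, the nonincreasing list
$$\rho(x),\ b_0(x),\ \dots,\ b_N(x),\ -\rho(x)$$
has a position $k$ with all earlier entries equal to $\rho(x)$ and all later entries equal to $-\rho(x)$.

Subtract the list of a second point $x'$, whose position is $k'$. We may assume $k\le k'$. The difference begins with $\Delta=\rho(x)-\rho(x')$ and ends with $-\Delta$. Its entries have modulus at most $\|x-x'\|$.

If $k=k'$ and $d$ is the entry at that position, the total variation of the difference is
$$|\Delta-d|+|d+\Delta|=2\max\{|\Delta|,|d|\}.$$
If $k<k'$, the difference is nonincreasing up to position $k$ and nondecreasing from position $k+1$ on. With $\mu$ its minimum, its total variation is $(\Delta-\mu)+(-\Delta-\mu)=-2\mu$.

In both cases the variation is at most $2\|x-x'\|$. Letting $N\to\infty$ gives $|\Psi x-\Psi x'|_1\le\|x-x'\|$. ∎

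The orbit constructed next runs near the rim of $Y$ and slows down sharply on entering each new triangle. Passing through successive planes with a summable loss of norm is an idea from the Hilbert space examples [2, 10, 14].

**Proposition 4.1.** *Let $X$ contain $\ell_1$. There are a nonexpansive $T:X\to X$ with $T0=0$ and a curve $\gamma$ from $[0,\infty)$ to the unit ball with the following properties, where $B=I-T$.*

(i) *Let $0<h_k\le1$ and $t_k=\sum_{i<k}h_i$. If $z_0=\gamma(0)$ and $z_{k+1}=(I+h_kB)^{-1}z_k$, then $\|z_k-\gamma(t_k)\|\le1/16$ for all $k$.*

(ii) *If $t_k\to\infty$ and $\|v_k-\gamma(t_k)\|\le1/4$, then $\{v_k\}$ has no weakly Cauchy subsequence.*

*Proof.* Put
$$\eta_n=2^{-n-2},\quad m_1=1,\quad m_{n+1}=(1-\eta_n)m_n,\quad\nu_1=10^{-3},\quad\nu_{n+1}=\eta_n\nu_n/8.$$
Then $3/4\le m_n\le1$. We define a continuous curve $a:[0,\infty)\to Y$ on consecutive half-open intervals $I_1,I_2,\dots$. On $I_n$ let
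$$a(t)=\xi(t)e_n+(1-\eta_n)(m_n-\xi(t))e_{n+1},$$
where $\xi$ decreases from $m_n$ to $0$ according to $\xi'=-\nu_n(1+\xi)$. The length of $I_n$ is $\nu_n^{-1}\log(1+m_n)>1$. On $I_n$ we have $3/4\le|a|_1\le1$ and
$$a'=\sigma\,\big(-e_n+(1-\eta_n)e_{n+1}\big),\qquad\sigma=\nu_n(1+\xi)\in[\nu_n,2\nu_n].$$

With the convention $a(\infty)=0$, we claim that
$$|a(s+1)-a(t+1)|_1\le e^{-\nu_{n+2}}|a(s)-a(t)|_1,\qquad s\in I_n,\ s<t\le\infty.\tag{4.1}$$
Consider the Lipschitz function $D(h)=|a(s+h)-a(t+h)|_1\le2$, and suppose $s+h\in I_j$. If also $t+h\in I_j$, then $D'=-\nu_jD$ almost everywhere.

Otherwise the $j$-th coordinate of $a(t+h)$ is zero. The $j$-th coordinate of the difference is then positive and decreases at rate $\sigma=\sigma(s+h)$. The other coordinates change at total rate at most $(1-\eta_j)\sigma+4\nu_{j+1}$. So, almost everywhere,
$$D'\le-\eta_j\nu_j+4\nu_{j+1}=-4\nu_{j+1}\le-\nu_{j+1}D.$$
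For $0\le h\le1$ we have $j\le n+1$, and (4.1) follows.

Apply Lemma 2.1(ii) with $1-\delta_k=e^{-\nu_{k+2}}$. Define the linear map $\Phi:\ell_1\to X$ by $\Phi e_n=y_n$, and put $\gamma=\Phi\circ a$. In (4.1) the vector $a(s)-a(t)$ is supported in $[n,\infty)$. Hence
$$|a(s+1)-a(t+1)|_1\le\|\gamma(s)-\gamma(t)\|,\qquad0\le s<t\le\infty.$$
By Lemma 4.1, the map $\gamma(t)\mapsto a(t+1)$, $0\le t\le\infty$, has a nonexpansive extension $\Psi:X\to\ell_1$. Put $T=\Phi\Psi$. Then $T$ is nonexpansive, $T0=0$ and $T\gamma(t)=\gamma(t+1)$. In particular, $B$ is $m$-accretive.

(i) Let $V(t)$ be the variation of the right derivative $a'$ on $[0,t]$, with $V(t)=0$ for $t<0$. The interval $I_n$ contributes at most $2\nu_n$, and the jump at its end at most $4\nu_n+4\nu_{n+1}$. Thus $V(\infty)\le10\sum\nu_n<1/48$. Set
$$d_k=(I+h_kB)\gamma(t_{k+1})-\gamma(t_k)=\int_{t_k}^{t_{k+1}}\gamma'(s)\,ds-h_k\int_{t_{k+1}}^{t_{k+1}+1}\gamma'(s)\,ds.$$
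Then $\|d_k\|\le h_k[V(t_{k+1}+1)-V(t_k)]$. Since $h_k\le1$,
$$\sum_k\|d_k\|\le\int_0^\infty[V(s+2)-V(s-1)]\,ds\le3V(\infty)<\frac1{16}.$$
Resolvents are nonexpansive, so
$$\|z_{k+1}-\gamma(t_{k+1})\|\le\|z_k-\gamma(t_k)\|+\|d_k\|.$$
This proves (i).

(ii) Every subsequence has a further subsequence along which the vectors $a(t_k)$ have disjoint supports. Along it, for all finitely supported scalars $b_k$,
$$\Big\|\sum b_kv_k\Big\|\ge\Big(\tfrac34e^{-\nu_3}-\tfrac14\Big)\sum|b_k|\ge\tfrac14\sum|b_k|.$$
This bounded subsequence is equivalent to the basis of $\ell_1$, so it is not weakly Cauchy. ∎

We now transfer the construction to algorithm (1.2), with all its data prescribed.

**Theorem 4.1.** *Let $X$ be any Banach space containing $\ell_1$, and let $x_0,u,f,F$ be given. Assume that*

(i) $\alpha_n,\lambda_n\in[0,1]$ *and* $\sum(\alpha_n+\lambda_n)<\infty$;

(ii) $r_n>0$, $\sup r_n<\infty$ *and* $\sum r_n=\infty$.

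*Then there is a Lipschitz $m$-accretive operator $A:X\to X$ with $\mathrm N(A)\neq\emptyset$ for which the sequence (1.2) is bounded and has no weakly Cauchy subsequence.*

*Proof.* Put
$$W_n(x,y)=\alpha_n(u+f(x))+(1-\alpha_n)(y-\lambda_nF(y)).$$
For a constant $K$ depending only on $u,f,F$, we have
$$\|W_n(x,y)-W_n(x',y')\|\le\max\{\|x-x'\|,\|y-y'\|\},$$
$$\|W_n(x,y)-y\|\le K(\alpha_n+\lambda_n)\big(1+\max\{\|x\|,\|y\|\}\big).\tag{4.2}$$
Let $\bar x_0=x_0$ and $\bar x_{n+1}=W_n(\bar x_n,\bar x_n)$. Comparison with $W_n(0,0)$ gives
$$\|\bar x_{n+1}\|\le\|\bar x_n\|+K(\alpha_n+\lambda_n).$$
So $M=\sup\|\bar x_n\|$ is finite. Choose $N$ with
$$K(M+4)\sum_{n\ge N}(\alpha_n+\lambda_n)\le1/16.$$

Take $B$ and $\gamma$ from Proposition 4.1. For $\kappa>0$ define
$$p=\bar x_N-\gamma(0),\qquad Ax=\kappa B(x-p).$$
This operator is Lipschitz and $m$-accretive, $Ap=0$, and
$$J_rx=p+(I+\kappa rB)^{-1}(x-p),\qquad\|J_rx-x\|\le2\kappa r\|x-p\|.$$
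Hence $x_N\to\bar x_N$ as $\kappa\to0$. Fix $\kappa$ so small that $\|x_N-\bar x_N\|\le1/16$ and $\kappa\sup r_n\le1$.

Let $z_k$ and $t_k$ correspond to $h_k=\kappa r_{N+k}$ in Proposition 4.1(i). Then $\|z_k\|\le1$ and $t_k\to\infty$. Put $\Delta_k=\|x_{N+k}-p-z_k\|$, so that $\Delta_0\le1/16$.

If $\Delta_k\le1/8$, then $x_{N+k}$ and $J_{r_{N+k}}x_{N+k}$ are within $9/8$ of $p$. Their norms are therefore at most $M+3$, and (4.2) gives
$$\Delta_{k+1}\le\Delta_k+K(M+4)(\alpha_{N+k}+\lambda_{N+k}).$$
By induction, $\Delta_k\le1/8$ for all $k$. Thus $\|x_{N+k}-p-\gamma(t_k)\|<1/4$, and Proposition 4.1(ii) finishes the proof. ∎

**Remark 4.1.** Suppose the parameters satisfy all conditions of [3, Theorem 4.1] except that $\sum\alpha_n<\infty$. Then (i) and (ii) above hold. The choice $\alpha_n=\lambda_n=0$ gives the proximal point algorithm.

The hypothesis on $X$ is exact for the stated conclusion. By Rosenthal's theorem [19], every bounded sequence in a space not containing $\ell_1$ has a weakly Cauchy subsequence. Theorem 4.1 makes no assertion about the case $\sum\alpha_n=\infty$.
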